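\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\title{Tight Bounds for Learning a Corrupted Periodic String from Substring Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds for Learning a Corrupted Periodic String}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine how many adaptive substring queries are needed to reconstruct a string of length at most $n$, over $\sigma$ letters, that is within $d$ errors of a string with a period of length $m$. For a known number of substitutions, Afshar, Amir, Goodrich and Matias gave the upper bound $O(\min(\sigma n,\ d\sigma m+dm\lg\frac{n}{d+1}))$. We show that the answer is
\[
\Theta\Big(\sigma+(m+d)\min(\sigma,m+d)+d\lg\frac nd+\lg n\Big).
\]
Our algorithm is deterministic, runs in polynomial time, knows none of $n$, $m$ and $d$, and also tolerates insertions and deletions. Our lower bound holds for randomized algorithms and for substitutions alone. For binary strings we obtain the leading constant as well: if $d\to\infty$ and $d=o(n)$, then $(1+o(1))(m+d\lg\frac nd)$ queries are necessary and sufficient.
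\end{abstract}

\section{Introduction}

In \emph{string reconstruction}, a learner has to identify a hidden string, $S$, by questioning an oracle. Picture a printer who has set a long decorative border by repeating one motif, now and then dropping a character, adding one, or picking up the wrong one. A customer, who cannot see the border, may name any string and be told whether it appears somewhere in it. She chooses each question after hearing the previous answers, and she wants an exact copy of the border, misprints included. She will clearly have to pay for learning the motif, and for finding each misprint. We show that she can pay for each of these just once, even if she knows neither the length of the motif nor the number of misprints.

Questions of this kind are called \emph{substring queries}. They model hybridization experiments in interactive DNA sequencing~\cite{ss}, where tandem repeats altered by mutations play the role of the border. Experiments are the expensive resource, so the measure of interest is the \emph{query complexity}, the number of questions asked in the worst case.

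\subsection{Related Work}

The model is due to Skiena and Sundaram~\cite{ss}. For a general string of known length $n$ over $\sigma$ letters, they use $(\sigma-1)n+O(\sigma+\lg n)$ queries, and they derive a worst-case lower bound of about $\sigma n/4$ from de Bruijn sequences. The lower-order terms of the upper bound were reduced by Iwama {\it et al.}~\cite{itt}, with randomization and for binary strings, and by Richomme and Rosenfeld~\cite{rr}.

\subsubsection{Periodic Strings}
Afshar, Amir, Goodrich and Matias~\cite{aagm} reconstruct a periodic string with a period of length $m$ using $O(\sigma m+\lg n)$ queries. Their main theorem concerns strings within Hamming distance $d$ of such a string. Given $d$, their algorithm asks
\begin{equation}\label{eq:old}
O\Big(\min\Big(\sigma n,\ d\sigma m+dm\lg\frac{n}{d+1}\Big)\Big)
\end{equation}
queries. They leave open whether there are better algorithms or matching lower bounds, and whether edit, swap and interchange errors can be handled.

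\subsubsection{Compressible Strings}
The closest later work is by Fici, Prezza and Venturini~\cite{fpv}. They show that a binary string of known length that a given compressor encodes in $b$ bits can be reconstructed with $O(b)$ queries, in exponential time. For binary corrupted periodic strings, this already gives the right order of growth. Each of their queries is guaranteed to discard a fifth of the candidates, so the leading constant in that analysis is at least $1/\lg(5/4)>3$. For general alphabets and in polynomial time, they use $O(\sigma g\lg n)$ queries, where $g$ is the size of a smallest straight-line program for $S$. In that bound the alphabet size multiplies the logarithm, whereas we pay $\lg(n/d)+O(\sigma)$ per error. They also use $O(r(\sigma+\lg\frac nr))$ queries for a string of $r$ runs, which has this additive form and applies to the case $m=1$.

\subsubsection{Prediction and Coding}
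Our algorithm is built from classical tools: greedy edit alignments~\cite{ukk,lv}, weighted majority voting~\cite{lw} with weight sharing~\cite{hw}, Laplace's rule of succession, and the alphabetic codes of Gilbert and Moore~\cite{gm}. Prediction of repetitive sequences has recently been studied in its own right by Kosoy~\cite{kos}. Growing a substring first rightward and then leftward goes back to~\cite{ss}, and crossing a predictable stretch by a search on its length is used in~\cite{aagm,fpv}.

\subsection{Our Results}

We settle the query complexity of the problem behind~\eqref{eq:old}, for every alphabet size.
\begin{itemize}
\item $O(\sigma(m+d)+d\lg\frac nd+\lg n)$ queries suffice, deterministically and in polynomial time. The errors may be arbitrary edits, and $n$, $m$ and $d$ may all be unknown. If $\sigma>m+d$, the first term improves to $\sigma+(m+d)^2$.
\item These bounds are optimal, even for randomized algorithms and substitution errors.
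\item For binary strings, our algorithm asks $(1+\epsilon)m+d\lg\frac nd+O_\epsilon(d+\lg n)$ queries, for any $\epsilon>0$, while $m+d\lg\frac nd-d-1$ are necessary.
\end{itemize}
For example, take $\sigma=2$ and $m=d=\lceil\sqrt n\,\rceil$. Then~\eqref{eq:old} is linear in $n$, and the true complexity is $(\frac12+o(1))\sqrt n\lg n$. A swap or an interchange amounts to at most two substitutions, so the upper bound in the first item covers those error models too.

\subsection{Preliminaries}

The hidden string is nonempty, and its letters come from a known alphabet $\Sigma$ of size $\sigma\ge2$. The query $\textsf{IsSubstr}(X)$ tells whether $X$ is a substring of $S$. Positions start at 1. We write $X[i..j]$ for a substring, $X[..j]$ for a prefix, $X[i..]$ for a suffix, $X^R$ for the reversal, and $X^\infty$ for the infinite repetition of $X$. Logarithms are to base 2, and $d\lg(n/d)$ means $0$ when $d=0$. Hidden constants are absolute, except that those in $O_\epsilon(\cdot)$ may depend on $\epsilon$.

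A string is \emph{$(m,d)$-periodic} if, for some $p$ of length $m\ge1$, at most $d$ insertions, deletions and substitutions turn it into a finite substring of $p^\infty$. This includes the $d$-corrupted periodic strings of~\cite{aagm} whose approximate period has length $m$. We do not require $p$ to repeat.

\begin{remark}\label{rem:closure}
An $(m,d)$-periodic string has at most $m+d$ distinct letters, and its reversal and substrings are $(m,d)$-periodic. If $UV$ is $(m,d)$-periodic, then cutting an alignment shows that $U$ is $(m,d_1)$-periodic and $V$ is $(m,d_2)$-periodic, for some $d_1+d_2=d$.
\end{remark}

We use the following form of the alphabetic coding theorem.

\begin{lemma}[Weighted Search~\cite{gm}]\label{lem:gm}
Let $w_0,\dots,w_{J-1}$ be positive rationals with sum at most 1. In polynomial time, one can construct a strategy that identifies an unknown $j\in\{0,\dots,J-1\}$ with at most $\lg(1/w_j)+2$ questions of the form ``Is $j\ge k$?''
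\end{lemma}

\section{Substring Queries}\label{sec:upper}

Let $Q(n,m,d,\sigma)$ be the least worst-case number of queries with which a deterministic algorithm can reconstruct every $(m,d)$-periodic string of length at most $n$. Our main result determines this quantity.

\begin{theorem}\label{thm:main}
For all $\sigma\ge2$, $1\le m\le n/2$ and $0\le d\le n$,
\[
Q(n,m,d,\sigma)=\Theta\Big(\sigma+(m+d)\min(\sigma,m+d)+d\lg\frac nd+\lg n\Big).
\]
Moreover, if $d=o(n)$ and $\lg n=o(m+d\lg\frac nd)$, then
\[
Q(n,m,d,2)=(1+o(1))\Big(m+d\lg\frac nd\Big).
\]
Both statements remain true for randomized algorithms that may err with probability $1/3$.
\end{theorem}

The conditions of the second statement hold, in particular, if $d\to\infty$ and $d=o(n)$. This section proves the upper bounds, in the following stronger form.

\begin{theorem}\label{thm:upper}
For every $\epsilon>0$, there is a deterministic algorithm that, given only $\Sigma$, reconstructs any string $S$ in time polynomial in $n=|S|$ and $\sigma$. If $S$ has $\tau$ distinct letters and is $(m,d)$-periodic, where $d\le n$, then the number of queries is at most
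\[
\sigma+(1+\epsilon)(\tau-1)m+d\lg\frac nd+O_\epsilon\big(\tau(d+1)\big)+O(\lg n).
\]
\end{theorem}

The product $dm$ in~\eqref{eq:old} comes from trying each period length in turn. Our algorithm never commits to a period. It predicts a continuation of the substring found so far, and searches for the point where the prediction fails. This leads to two costs, which we control separately. Each failure costs $O(\sigma)$ queries to repair, so we need a predictor that seldom fails. Each failure must also be located, so we need a probability distribution that guides the searches well. Both come from one structural lemma, with which we begin.

\subsection{Aligning a String with Its Past}

Most letters of an $(m,d)$-periodic string can be copied from about one period earlier. A single copying pointer, however, is surprised twice by each error: when the error occurs, and again when the pointer reaches it. This would double the term $d\lg(n/d)$. We therefore use a second pointer, two periods back, so that a disagreement between the two gives warning of an old error. Part~(d) of the next lemma says that only $d$ surprises come without warning.

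\begin{lemma}\label{lem:pointers}
Let $Y$ be an $(m,d)$-periodic string of length $N$. There are a set $F\subseteq\{1,\dots,N\}$ and nondecreasing integer sequences $u_i$, for $m+d<i\le N$, and $v_i$, for $2m+d<i\le N$, with $1\le u_i,v_i<i$, such that:
\begin{enumerate}
\item[(a)] $|F|\le4d$.
\item[(b)] If $i\notin F$, then $Y[i]=Y[u_i]$ and $u_{i+1}=u_i+1$, each whenever its terms are defined. The same holds for $v$.
\item[(c)] $\sum_i|u_{i+1}-u_i-1|\le12d$. The same holds for $v$.
\item[(d)] At most $d$ positions $i>2m+d$ satisfy all of $i\in F$, $i-1\notin F$ and $Y[u_i]=Y[v_i]$.
\end{enumerate}
\end{lemma}

\begin{proof}
After rotating $p$, we may assume that $Y$ is within edit distance $d$ of a prefix of $P=p^\infty$. For a \emph{row} $1\le i\le N+1$ and a \emph{column} $c\ge1$, let $E(i,c)$ be the least edit distance between $Y[i..]$ and a finite, possibly empty, prefix of $P[c..]$. Then $E(1,1)\le d$ and $E(i,c)=E(i,c+m)$.

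We walk from $(1,1)$ until we leave row $N$, using the standard recurrence for edit distance. If $Y[i]=P[c]$, we step to $(i+1,c+1)$, which does not increase $E$. Otherwise, we take a \emph{mismatch step} to one of $(i+1,c+1)$, $(i+1,c)$ and $(i,c+1)$ at which $E$ is smaller. There are at most $d$ mismatch steps, so every visited pair has $|i-c|\le d$. The final pair, in row $N+1$, does not count as visited.

Let $a_i$ be the first column visited in row $i$, and let $b_c$ be the first row visited in column $c$. Both sequences are nondecreasing. A visited column $c$ is \emph{dirty} if $Y[b_c]\ne P[c]$, and \emph{clean} otherwise. There are at most $d$ dirty columns. A clean column is visited only once and is left diagonally.

Every visited column $c>m$ has $b_{c-m}<b_c$. Otherwise, the walk would go from $(b_c,c-m)$ to $(b_c,c)$ by mismatch steps alone, although $E$ is the same at both pairs. Since $a_i\ge i-d$, we can therefore define
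\[
u_i=b_{a_i-m}\qquad\text{and}\qquad v_i=b_{a_i-2m}
\]
on the stated ranges, and these values are less than $b_{a_i}\le i$. Let $F$ consist of the rows $i$ for which at least one of $a_i$, $a_i-m$ and $a_i-2m$ is a dirty column.

(a) On $F$, the sequence $a_i$ takes at most $3d$ values. Also, $a_{i+1}=a_i$ requires a mismatch step in row $i$, so it holds for at most $d$ indices $i$.

(b) Let $i\notin F$ and $c=a_i$. Columns $c$ and $c-m$ are clean, so $i=b_c$ and $Y[i]=P[c]=P[c-m]=Y[u_i]$. Both columns are left diagonally. Hence, if $i<N$, then $a_{i+1}=c+1$ and $u_{i+1}=b_{c-m+1}=u_i+1$. For $v$, replace $m$ by $2m$.

(c) We have $|u_i-(i-m)|\le2d$, so the terms $u_{i+1}-u_i-1$ add up to at most $4d$. Each is at least $-1$, and it is zero unless $i\in F$. Thus, their absolute values add up to at most $4d+2|F|\le12d$. For $v$, again replace $m$ by $2m$.

(d) Membership in $F$ depends only on $a_i$. Hence each such position has $a_{i-1}<a_i$, and different positions have different columns $c=a_i$. Now $Y[u_i]=P[c]$ exactly when $c-m$ is clean, and $Y[v_i]=P[c]$ exactly when $c-2m$ is clean. So these two columns are both clean or both dirty. If both are clean, then $c$ is dirty, and we charge $i$ to $c$. If both are dirty, we charge $i$ to $c-m$. A column $c'$ can receive a charge of the first kind only if $c'-m$ is clean, and one of the second kind only if $c'-m$ is dirty. Therefore, each dirty column is charged at most once.
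\qed
\end{proof}

The algorithm never computes this alignment. It appears only in the analysis.

\subsection{Predicting the Next Letter}

A \emph{predictor} is a function $f:\Sigma^*\to\Sigma$. It makes a \emph{mistake} at position $i$ of $Y$ if $f(Y[..i-1])\ne Y[i]$.

\begin{lemma}\label{lem:predictor}
There is a polynomial-time predictor $f$ that, for all $m$ and $d$, makes $O(d+\lg 2m)$ mistakes at the positions $i>m+d$ of any $(m,d)$-periodic string.
\end{lemma}

\begin{proof}
The prediction at position 1 is arbitrary. At position $i\ge2$, each \emph{offset} $r\in\{1,\dots,i-1\}$ has a weight. Let $W_i$ be the total weight on arrival at position $i$, starting with $W_2=1$. We do the following.
\begin{enumerate}
\item Add $W_i/i^3$ to the weight of every offset.
\item Let each offset $r$ vote, with its weight, for $Y[i-r]$. Predict a letter with the largest vote, breaking ties in a fixed way.
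\item Once $Y[i]$ is known, update all offsets simultaneously. An offset that voted correctly keeps its weight. An offset $r$ that voted wrongly gives up its weight, $w$, and sends $2^{-|r'-r|}w/6$ to each $r'\in\{1,\dots,i\}$.
\end{enumerate}
A common denominator of the weights grows by a factor of $6i^32^i$ at position $i$, so exact computation takes polynomial time.

A wrong offset passes on at most half of its weight. When $f$ makes a mistake, at least half of the total weight has voted wrongly. Thus, $W_{i+1}\le(1+i^{-2})W_i$ always holds, and a mistake contributes a further factor of $3/4$. Let $N=|Y|$ and $i_0=m+d+1$; we may assume $i_0\le N$. Let $M$ be the number of mistakes at positions $i_0,\dots,N$. Since $\prod_{i\ge2}(1+i^{-2})<2$,
\[
W_N\le2\,(3/4)^{M-1}\,W_{i_0}.
\]

For a lower bound, apply Lemma~\ref{lem:pointers} and put $r_i=i-u_i$. We follow the parcel of weight $W_{i_0}/i_0^3$ that is added to offset $r_{i_0}$ at position $i_0$. Whenever the offset holding the parcel votes wrongly at a position $i<N$, we continue with the part that is sent to $r_{i+1}$.

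Suppose the parcel is placed on $r_j$ for position $j$, and next votes wrongly at position $i$, where $j\le i<N$. By part~(b), the interval $[j,i]$ meets $F$. The parcel then moves a distance of
\[
|r_{i+1}-r_j|\le\sum_{k=j}^{i}|u_{k+1}-u_k-1|.
\]
These intervals are disjoint. By parts~(a) and~(c), there are at most $4d$ moves, of total distance at most $12d$. Hence,
\[
W_N\ge i_0^{-3}\,6^{-4d}\,2^{-12d}\,W_{i_0}.
\]
Comparing the two bounds gives $M=O(d+\lg i_0)=O(d+\lg2m)$.
\qed
\end{proof}

\subsection{Locating the Errors}

For a random infinite string, let $\mu(U)$ be the probability that it begins with $U$, and let $\mu(V\mid U)=\mu(UV)/\mu(U)$.

\begin{lemma}\label{lem:measure}
There is a random infinite string over $\Sigma$ for which $\mu(U)$ is always a positive rational, computable in polynomial time, and which has the following property. If $Y$ is $(m,d)$-periodic and $t=2m+d<|Y|\le n$, then
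\[
\lg\frac1{\mu(Y[t+1..]\mid Y[..t])}\le d\lg\frac nd+O(d\lg\sigma+\lg n).
\]
\end{lemma}

\begin{proof}
The string is generated by a process that keeps two pointers, $u$ and $v$, into its own output, a flag, and two counters, $s$ and $h$. The first letter is uniformly random. After it, $u=v=1$, $s=h=0$, and the flag is down. Step $i\ge2$ produces the $i$th letter as follows, using fresh randomness.
\begin{enumerate}
\item With probability $i^{-2}$, \emph{restart}: draw $u$ and $v$ independently and uniformly from $\{1,\dots,i-1\}$, raise the flag, and set $s=h=0$.
\item Decide whether the step is \emph{free}. If the flag is up, or the letters at $u$ and $v$ differ, use a fair coin. Otherwise, use a \emph{biased coin} that says ``free'' with probability $(s+1)/(h+2)$; then increment $h$, and increment $s$ if the step is free.
\item If the step is not free, output the letter at $u$, advance both pointers by 1, and lower the flag. If it is free, output a uniformly random letter and raise the flag. Then advance each pointer independently by $g\ge0$ with probability $2^{-g-1}$, capping its value at $i$.
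\end{enumerate}
Any step may be free, so $\mu$ is positive. At step $i$ there are $O(i^4)$ states, and the transition probabilities have the common denominator $2\sigma\,i^2(i-1)^2\,i!\,4^i$. Thus, dynamic programming over the states computes $\mu(U)$ exactly in polynomial time.

Now condition on any history that outputs $Y[..t]$, and take $F$, $u_i$ and $v_i$ from Lemma~\ref{lem:pointers}. Consider the following course of steps $t+1,\dots,|Y|$. The process restarts at step $t+1$, with pointers $u_{t+1}$ and $v_{t+1}$, and does not restart again. Step $i$ is free exactly when $i\in F$. A free step $i$ outputs $Y[i]$ and, if $i<|Y|$, moves the pointers to $u_{i+1}$ and $v_{i+1}$. By part~(b), the pointers equal $u_i$ and $v_i$ at each step $i$, and the output is $Y[t+1..]$. The probability of this course is the product of the following factors.
\begin{itemize}
\item The restart contributes at least $n^{-4}$. The absence of later restarts contributes at least $\prod_{i\ge2}(1-i^{-2})=1/2$.
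\item The free letters contribute at least $\sigma^{-4d}$. By parts~(a) and~(c), the moves of each pointer contribute at least $2^{-20d}$.
\item A fair coin is used only at step $t+1$, after a free step, or when $Y[u_i]\ne Y[v_i]$. The last case implies $i\in F$, by part~(b). So fair coins contribute at least $2^{-8d-1}$.
\item If the biased coin is used $h$ times in all and says ``free'' $s$ times, it contributes
\[
\frac{s!\,(h-s)!}{(h+1)!}=\frac1{(h+1)\binom hs}.
\]
Here $h\le n$, and $s\le d$ by part~(d). Thus, $\lg\binom hs\le d\lg(n/d)+d\lg e$.
\end{itemize}
Multiplying these bounds, and averaging over the histories, proves the lemma.
\qed
\end{proof}

\subsection{The Reconstruction Algorithm}

Fix an integer $L\ge2$, which will depend only on $\epsilon$. The procedure $\textsf{Grow}(X_0)$ extends a known, possibly empty, substring $X_0$ of $S$ to the right. It maintains a substring $X=X_0Y$ of $S$, with $Y$ initially empty, and repeats the following \emph{round}.
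\begin{enumerate}
\item \emph{Read.} Let $X'=X$. Do the following $L$ times: ask $\textsf{IsSubstr}(X'a)$ for the first $\sigma-1$ letters $a$, and append to $X'$ the first letter that gets a ``yes'', or the last letter of $\Sigma$ if none does.
\item \emph{Check.} Ask $\textsf{IsSubstr}(X')$. If the answer is ``yes'', set $X=X'$. Otherwise, find the longest prefix of $X'$ that is a substring, using at most $L$ more queries, and return it.
\item \emph{Bound.} Define the predicted continuation, $Z$, by $Z[k]=f(X\cdot Z[..k-1])$. For the successive powers of two $K>|X|$, ask $\textsf{IsSubstr}(X\cdot Z[..K-|X|])$, until the answer is ``no''.
\item \emph{Jump.} Find the largest $j\in\{0,\dots,K-|X|-1\}$ for which $X\cdot Z[..j]$ is a substring, and append $Z[..j]$ to $X$. To find $j$, use Lemma~\ref{lem:gm} with the weights
\[
w_k=\frac1{2(k+1)(k+2)}+\frac{\mu(Z[..k]\mid Y)-\mu(Z[..k+1]\mid Y)}2 .
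\]
\end{enumerate}
The question ``Is $j\ge k$?'' is the query $\textsf{IsSubstr}(X\cdot Z[..k])$. The weights are positive, and both of their terms telescope, so their sum is at most 1. Keeping only the first term of $w_j$, we see that a jump of length $j$ costs at most
\begin{equation}\label{eq:short}
2\lg(j+2)+3
\end{equation}
queries. Keeping only the second, we see that it costs at most
\begin{equation}\label{eq:long}
\lg\frac1{\mu(Z[..j]\cdot a\mid Y)}+3,\qquad\text{for every letter } a\ne Z[j+1].
\end{equation}

\begin{lemma}\label{lem:correct}
For fixed $L$, $\textsf{Grow}(X_0)$ takes polynomial time. It returns a string $X^*$ that begins with $X_0$ and whose only occurrence in $S$ is as a suffix.
\end{lemma}

\begin{proof}
Every round but the last lengthens $X$, and $K\le2n$ throughout. Together with Lemmas~\ref{lem:gm}, \ref{lem:predictor} and~\ref{lem:measure}, this gives the time bound. In the last round, let $b$ be the letter that follows $X^*$ in $X'$. Since $X^*b$ is not a substring, $b$ was appended by default, after all other letters got a ``no''. Hence, no letter follows any occurrence of $X^*$ in $S$.
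\qed
\end{proof}

\begin{lemma}\label{lem:cost}
Let $S$ be $(m,d)$-periodic, of length $n\ge\max(d,2)$. Suppose $\textsf{Grow}(X_0)$ returns $X^*=X_0Y^*$, where $Y^*$ is $(m,d')$-periodic and $d'\le d$. Let $\ell$ be the number of integers $i$ with $|X_0|<i\le\min(|X^*|,m+d)$. Then the number of queries is at most
\[
(\sigma-1)\ell+d'\lg\frac n{d'}+O\Big(\frac{m\lg L}L+\sigma L(d+\lg2m)+\lg n\Big).
\]
\end{lemma}

\begin{proof}
We first bound the number of rounds, $R$. Say that a round \emph{starts} at the first position it reads. Starting positions are at least $L$ apart, and all but the last lie within $X^*$. Apart from the last round, at most $\ell/L+1$ rounds therefore start at a position $i\le m+d$. Jumps are maximal, so each round other than the first and the last starts at a mistake of $f$ on $X^*$. Since $X^*$ is $(m,d)$-periodic, Lemma~\ref{lem:predictor} gives
\begin{equation}\label{eq:rounds}
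R\le\ell/L+O(d+\lg2m).
\end{equation}

The Read and Check steps use at most $R((\sigma-1)L+1)+L$ queries. The Bound steps get at most $R$ negative answers. They get at most one positive answer for each power of two $K\le n$, since the ensuing jump makes $|X|\ge K$. So they use at most $R+\lg n+1$ queries.

It remains to count the queries in the jumps. To a jump of length $j$ that begins when $|Y|=y$, assign the interval $I=[y+1,\,y+j+1]$. These intervals are disjoint, and all but possibly the last lie in $[1,|Y^*|]$. Let $t=2m+d'$. There are three kinds of jumps.

If $I\subseteq[1,t]$, we use~\eqref{eq:short}. Since $\lg(j+2)\le\lg L+(j+2)/L\le\lg L+2|I|/L$, these jumps cost at most $R(2\lg L+3)+4t/L$ in total.

If $I\subseteq[t+1,|Y^*|]$, we use~\eqref{eq:long} with $a=Y^*[y+j+1]$. This letter differs from $Z[j+1]$, because $j$ is maximal. By the chain rule, the jump costs at most
\[
3+\sum_{i\in I}\lg\frac1{\mu(Y^*[i]\mid Y^*[..i-1])}.
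\]
The summands are nonnegative and the intervals are disjoint. So, if there are any such jumps, their total cost is at most
\[
3R+\lg\frac1{\mu(Y^*[t+1..]\mid Y^*[..t])}\le3R+d'\lg\frac n{d'}+O(d\lg\sigma+\lg n),
\]
by Lemma~\ref{lem:measure}.

At most two jumps remain: the last one, and one whose interval contains both $t$ and $t+1$. By~\eqref{eq:short}, each costs $O(\lg n)$.

We add up these costs and apply~\eqref{eq:rounds}, using $\ell\le m+d$ and $t\le2m+d$ in the lower-order terms.
\qed
\end{proof}

Two calls to \textsf{Grow} now recover the whole string.

\begin{proof}[of Theorem~\ref{thm:upper}]
We first query all $\sigma$ letters and discard those that do not occur. If $\tau=1$, doubling followed by binary search finds $n$ with $O(1+\lg n)$ queries. Otherwise, we work over the $\tau$ remaining letters. The string stays $(m,d)$-periodic, since replacing the discarded letters of $p$ arbitrarily cannot increase the edit distance.

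Call \textsf{Grow} on the empty string, obtaining $V$. By Lemma~\ref{lem:correct}, $S=UV$ for some $U$, and $V$ occurs nowhere else. Reversing every query simulates an oracle for $S^R$, with which we call $\textsf{Grow}(V^R)$. The result is a suffix of $S^R$ that begins with $V^R$. Since $V^R$ occurs in $S^R$ only as a prefix, the result is $S^R$.

By Remark~\ref{rem:closure}, the strings added by the two calls, $V$ and $U^R$, are $(m,d_1)$-periodic and $(m,d_2)$-periodic, with $d_1+d_2=d$. Apply Lemma~\ref{lem:cost} to both calls. The first value of $\ell$ counts integers $i\le|V|$ and the second counts integers $i>|V|$, so their sum is at most $m+d$. Since binary entropy is at most 1,
\[
d_1\lg\frac n{d_1}+d_2\lg\frac n{d_2}\le d\lg\frac nd+d.
\]
Thus, for an absolute constant $C$, the total number of queries is at most
\[
\sigma+(\tau-1)m+d\lg\frac nd+C\Big(\frac{m\lg L}L+\tau L(d+\lg2m)+\lg n\Big).
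\]
Choose $L$ so that $C(\lg L)/L\le\epsilon/2$. The theorem follows, because $\tau\le2(\tau-1)$ implies $C\tau L\lg2m\le\frac\epsilon2(\tau-1)m+O_\epsilon(\tau)$.
\qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Let $\mathcal H(n,m,d)$ be the set of strings of length exactly $n$ that are within Hamming distance $d$ of $p^\infty[..n]$, for some $p$ of length $m$. A randomized algorithm \emph{learns} a family with $q$ queries if, on each member, it asks at most $q$ queries and outputs that member with probability at least $2/3$.

\begin{theorem}\label{thm:lower}
Let $\sigma\ge2$, $1\le m\le n/2$ and $0\le d\le n$. If an algorithm, which may know $n$, $m$ and $d$, learns $\mathcal H(n,m,d)$ with $q$ queries, then
\[
q\ge m\lg\sigma+d\lg\frac nd-d-1
\]
and
\[
q=\Omega\Big(\sigma+(m+d)\min(\sigma,m+d)+d\lg\frac nd\Big).
\]
\end{theorem}

Plain counting gives only a factor of $\lg\sigma$ per letter. To get a factor of $\sigma$, we use families on which few of the useful answers can be positive.

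\subsection{Families with Few Positive Answers}

Call a family $\mathcal F$ of strings \emph{$N$-conjunctive} if each $S\in\mathcal F$ can be assigned a set $\Phi(S)$ of $N$ \emph{facts} so that the following holds. For every string $X$ that occurs in at least one member, there is a set $C(X)$ such that, for all $S\in\mathcal F$,
\[
X\text{ occurs in }S\iff C(X)\subseteq\Phi(S).
\]

\begin{lemma}\label{lem:count}
If an $N$-conjunctive family $\mathcal F$ can be learned with $q$ queries, then $\binom{q+N}N\ge\frac23|\mathcal F|$.
\end{lemma}

\begin{proof}
By averaging, we can fix the random choices so that the algorithm is correct on at least $\frac23|\mathcal F|$ members. We let it skip a query $X$ if $X$ occurs in no member, or if $C(X)$ lies in the union of the sets $C(X')$ over the earlier positive queries $X'$. In both cases the answer is known. Each remaining positive answer adds a fact of $S$ to this union, so there are at most $N$ of them.

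The complete answer sequences determine the output, and none is a proper prefix of another. They therefore stay distinct when we pad each to exactly $N$ positive and $q$ negative answers. So there are at most $\binom{q+N}N$ outputs.
\qed
\end{proof}

We now construct large conjunctive families. As with the de Bruijn sequences of~\cite{ss}, the idea is that all short windows are present, so that short queries reveal nothing. We arrange this with invertible shift registers~\cite{gol}. Mirror images prevent queries that cross a separator from leaking information, and a parameter $t$ lets us come within a constant factor of any desired length.

\begin{lemma}\label{lem:gadget}
Let $k\ge1$, $1\le t\le s$ and $N=tks^k$. There is a set $\mathcal G$ of $(s!)^{N/s}$ strings of a common length $g\le9N$, over at most $3s+2$ letters including a letter $\#$, such that for all $r\ge0$ and $n\ge g$, the family
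\[
\{(G\#^r)^\infty[..n]\ :\ G\in\mathcal G\}
\]
is $N$-conjunctive.
\end{lemma}

\begin{proof}
Take disjoint sets of letters $A$, $B$ and $H$, of sizes $s$, $s$ and $t$, and two further letters, $\#$ and $\$$. We call the letters of $H$ \emph{hubs}. For every $1\le j\le k$ and every $w\in A^{k-j}HB^{j-1}$, choose a bijection $\pi_w:A\to B$. There are $N/s$ strings $w$, and so $(s!)^{N/s}$ choices. The facts of a choice are the $N$ strings $a\cdot w\cdot\pi_w(a)$, with $a\in A$. Each has length $k+2$.

A \emph{track} is a string in $A^kHB^k$ all of whose substrings of length $k+2$ are facts. For each $x\in A^k$ and $h\in H$, exactly one track, $T(x,h)$, begins with $xh$. We claim the following.
\begin{quote}
$(*)$ A string $U\in A^\alpha HB^\beta$, where $0\le\alpha,\beta\le k$, occurs in some track if and only if all its substrings of length $k+2$ are facts.
\end{quote}
Necessity is immediate. For sufficiency, if $|U|<k+1$, first prepend arbitrary letters of $A$ to reach length $k+1$. Then extend $U$ one letter at a time, to the right using the maps $\pi_w$ and to the left using their inverses, until the hub has $k$ letters on each side. Each extension creates one new substring of length $k+2$, which is a fact. This proves $(*)$.

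The \emph{block} of $(x,h)$ is the palindrome $T(x,h)\cdot\$\cdot T(x,h)^R$. Let $G$ list all blocks, in a fixed order of the pairs $(x,h)$, with one $\#$ between consecutive blocks and one at each end. Its length is $g=1+ts^k(4k+4)\le9N$. By $(*)$, different choices give different strings $G$. The letters of $B$ occupy the same positions in all of them, and they agree everywhere else.

Let $X$ occur in some member of the family. If it occurs in all members, we take $C(X)=\emptyset$. In each case below, either this happens or $(*)$ supplies $C(X)$.
\begin{enumerate}
\item \textbf{$X$ contains neither $\#$ nor $\$$.}
Then $X$ occurs in a member exactly when it occurs in a track or a reversed track. Reversing $X$ does not change this, so assume that $X$ is a substring of a string in $A^kHB^k$. If $X$ has no hub or is a single letter, then it occurs in all members, by $(*)$. Otherwise, it contains a hub and a neighboring letter. It then cannot occur in a reversed track, and $(*)$ applies.

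\item \textbf{$X$ contains $\$$ but not $\#$.}
Write $X=U\$V$, and let $U'$ be the longer of $U$ and $V^R$. The other one is a suffix of $U'$, because $X$ occurs in a block of some member. So $X$ occurs in a member exactly when one of its tracks ends with $U'$. If $U'$ has no hub, this is always so, by $(*)$ applied to a string in $HB^k$. Otherwise, $U'\in A^\alpha HB^k$ can occur in a track only at its end, and $(*)$ applies.

\item \textbf{$X$ contains $\#$ but no letter of $B$.}
An occurrence of $X$ then lies on positions where all members agree.

\item \textbf{$X$ contains $\#$ and a letter of $B$.}
Then $X$ contains $\#xh$ or $hx^R\#$, for some pair $(x,h)$. This marker occurs once in each period of $(G\#^r)^\infty$, at a position that does not depend on $G$. So the starting position of $X$ is determined modulo $g+r$. By periodicity, $X$ occurs in a member exactly when it occurs at the first position with this residue.

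This fixes an interval of positions. As it contains a $\#$, it can meet a block only in a prefix, a suffix, or the whole block. Since $X$ matches the interval in some member, only the blocks that it meets in a letter of $B$ matter. Blocks are palindromes, so for each such block the requirement is that its track, $T(x',h')$, begin with a prescribed string $x'h'y$. No other track contains $x'h'$, so this is the same as requiring $x'h'y$ to occur in some track. We take $C(X)$ to be the union of the sets that $(*)$ gives for these blocks.\qed
\end{enumerate}
\end{proof}

\subsection{Corrupted Periodic Strings}

We can place the strings of Lemma~\ref{lem:gadget} either in the period or in the errors.

\begin{proof}[of Theorem~\ref{thm:lower}]
After fixing the random choices, we have $2^q\ge\frac23|\mathcal H(n,m,d)|$. If $1\le d\le n/2$, choosing $p$ and then altering $d$ of the last $n-m$ positions gives at least
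\[
\sigma^m\binom{n-m}d\ge\sigma^m\Big(\frac n{2d}\Big)^d
\]
distinct members. This proves the first bound in that case. If $d=0$ or $d>n/2$, then $d\lg(n/d)-d\le0$, and the $\sigma^m$ uncorrupted members suffice.

Let $K=\max(m,d)$. The first $K$ letters of a member can be arbitrary, so $2^q\ge\frac23\,2^K$, and hence $q\ge K$. Adding this to the first bound gives $2q\ge d\lg(n/d)$. Next, the strings $a^n$, for $a\in\Sigma$, form a $1$-conjunctive subfamily. By Lemma~\ref{lem:count}, $q+1\ge2\sigma/3$, so $q\ge\sigma/6$.

Since $K\ge(m+d)/2$, it remains to show that $q=\Omega(K\kappa)$, where $\kappa=\min(\sigma,K)$. If $\kappa<216$, this follows from $q\ge K$. Otherwise, let $s=\lfloor\kappa/9\rfloor$, so that $s\ge24$, $3s+2\le\sigma$ and $9s\le K$. List the numbers $tks^k$, for $k\ge1$ and $1\le t\le s$, in lexicographic order of $(k,t)$. The list starts at $s$, is increasing, and grows by a factor of at most 2 at each step. It therefore contains a number $N$ with $K/18<N\le K/9$.

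Apply Lemma~\ref{lem:gadget} with these parameters, so that $g\le K\le n$. If $K=m$, take $r=m-g$; every member then has a period of length $m$. Otherwise, take $r=n-g$; every member then differs from $\#^n$ in at most $d$ positions. Either way, we obtain an $N$-conjunctive subfamily of $\mathcal H(n,m,d)$ with $(s!)^{N/s}\ge(s/e)^N$ members. By Lemma~\ref{lem:count},
\[
\Big(\frac{e(q+N)}N\Big)^N\ge\binom{q+N}N\ge\frac23\Big(\frac se\Big)^N.
\]
Hence, $q/N+1\ge2s/(3e^2)\ge s/12$, and so $q\ge sN/24=\Omega(K\kappa)$.
\qed
\end{proof}

We can now assemble the main result.

\begin{proof}[of Theorem~\ref{thm:main}]
An $(m,d)$-periodic string of length $n'\le n$ is also $(m,d')$-periodic for $d'=\min(d,n')$, and $d'\lg(n'/d')\le d\lg(n/d)$. By Remark~\ref{rem:closure}, it has $\tau\le\min(\sigma,m+d)$ distinct letters. So Theorem~\ref{thm:upper}, with $\epsilon=1$, gives the upper bound in the first statement. Theorem~\ref{thm:lower} gives every term of the lower bound except $\lg n$, which is needed to tell apart the strings $a,a^2,\dots,a^n$.

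For $\sigma=2$, the same two theorems give, for every fixed $\epsilon>0$,
\[
m+d\lg\frac nd-d-1\ \le\ Q(n,m,d,2)\ \le\ (1+\epsilon)m+d\lg\frac nd+O_\epsilon(d+\lg n).
\]
Under the stated conditions, $d+\lg n=o(m+d\lg\frac nd)$. Since $\epsilon$ is arbitrary, the second statement follows. All of the lower bounds used here hold for randomized algorithms.
\qed
\end{proof}

\section{Conclusion and Open Questions}

We have determined the substring-query complexity of corrupted periodic strings, under both Hamming and edit distance, up to a constant factor for every alphabet. For binary strings, our bounds agree to within a factor of $1+o(1)$, as long as $d=o(n)$ and the $\lg n$ term is negligible.

For $\sigma\ge3$, the leading constant remains open. The coefficient of $m$ lies between $\max(\lg\sigma,\Omega(\sigma))$ and $\sigma-1$, a gap that is also present for general strings. We have not optimized the $O(\lg n)$ term or the running time, which is a polynomial of high degree. Can the same number of queries be achieved in near-linear time? It would also be interesting to find the right bound when one error may move, duplicate or delete a whole block of letters.

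\end{document}
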